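\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Sml}{\mathcal{S}^0_{m,L}}

\title{A Short Proof of the Terminal-Cost IQC for Slope-Restricted Gradients\\ and FIR O'Shea-Zames-Falb Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Scherer's discrete-time integral quadratic constraint with a terminal cost. The result concerns O'Shea-Zames-Falb multipliers with finite impulse response, any exponential weight, and gradients that vanish at zero and have slopes in a bounded interval. Convexity is not assumed. Adding two tangent planes yields a Young inequality, which reduces the constraint on all horizons to the signs and the row and column sums of one matrix. One of the two original conditions on the multiplier is redundant. The other is necessary if the constraint is to hold for the whole class of gradients.
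\end{abstract}

\section{INTRODUCTION}

Let the discrete-time linear system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bw_t,\qquad z_t=Cx_t
\end{equation}
with state in $\R^n$ be closed by the feedback
\begin{equation}\label{nl}
w_t=\nabla f(z_t).
\end{equation}
Here $f:\R^d\to\R$ satisfies $\nabla f(0)=0$, and the slopes of $\nabla f$ lie in $[m,L]$ for real numbers $m<L$ of any sign. To study decay at a rate $\rho>0$, one multiplies all signals by $\rho^{-t}$. This replaces $(A,B)$ by $(\rho^{-1}A,\rho^{-1}B)$ and the nonlinearity by
\begin{equation}\label{del}
\Delta^f_\rho(z)_t:=\rho^{-t}\nabla f(\rho^tz_t).
\end{equation}
The input and output of \eqref{del} are then fed to a linear filter with state $\xi$, initial state $\xi_0=0$ and output $v$. An integral quadratic constraint (IQC) with terminal cost \citep{SV18} is an inequality
\begin{equation}\label{iqc}
\sum_{t=0}^{T-1}v_t^\top Pv_t\geq \xi_T^\top Z\xi_T\quad\text{for all }T\in\N.
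\end{equation}

The main result of \citet[Theorem~7]{Sch23} establishes \eqref{iqc} for noncausal O'Shea-Zames-Falb multipliers with finite impulse response (FIR), under finitely many linear conditions on the multiplier and on a structured matrix $Z$. It extends the convex case in \citet{Sch22}. The only proof of the full statement that we know is the original one. Exponential weights also appear in \citet{BLR15}, \citet{LRP16}, \citet{Fre18} and \citet{MSE21}. More recently, \citet[Appendix~A]{MSJI26} obtain weighted multipliers from the same two-point inequality as Scherer. \citet[Lemma~3]{VHDS26} deduce an unweighted IQC with $Z=0$ for repeated scalar nonlinearities from the classical static constraint.

Our purpose is to prove Scherer's theorem, in full and from the definition of convexity, with less machinery. Each of the three stages of the original proof is replaced.
\begin{enumerate}
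\item The original two-point inequality is derived from a lemma on quadratic upper bounds, applied to a tilted function. We add two tangent planes and minimize a quadratic. The outcome is a symmetric Young inequality.
\item The original static constraint is proved for permutations of a lifted function. It is extended to doubly hyperdominant matrices by the decomposition arguments of \citet{MS05} and \citet{FS17}. We obtain it by one summation.
\item The original proof lifts the filter to a matrix that depends on the horizon, and treats three ranges of horizons separately. We count time backwards from $T$. All horizons then share one matrix, whose rows and columns are scaled and shifted copies of those in the hypothesis.
\end{enumerate}

The ingredients have precedents. Our Young inequality is equivalent to \citet[Theorem~5]{Sch23}, a form of the smooth convex interpolation inequality \citep{THG17}. It can also be read as the Fenchel-Young inequality behind the decomposition of \citet{Mor65}. Summing inequalities that involve a potential goes back to the area argument of \citet{ZF68}. The closest version is that of \citet[Section~2.2]{VL22} for scalar convex functions, and the version with two potentials is the easy half of Kantorovich duality \citep{Vil03}. Listing the latest sample first is common too \citep{VL22,VHDS26}; here it serves to hold the terminal cost in a fixed position. Our contribution is the short argument that results from combining these devices.

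Sections~\ref{S1}--\ref{S3} carry out the three steps, and Section~\ref{S3} adds a converse. Section~\ref{S4} recalls how stability and performance follow, and Section~\ref{S5} displays a small example.

\medskip\noindent\textbf{Notation.}
We write $\N=\{1,2,\ldots\}$ and $q(x):=\frac12\|x\|^2$ with the Euclidean norm. The symbol $\col$ stacks vectors, $e_k$ is a standard unit vector and $\mathbf 1$ is the all-ones vector. A square matrix is doubly hyperdominant (d.h.d.) if it has nonpositive entries off the diagonal and nonnegative row and column sums. We use the same term for matrices indexed by $\N\times\N$ with finitely many nonzero entries in each row and column. Leading square blocks of a d.h.d.\ matrix are d.h.d., because truncation removes only nonpositive terms from the sums.

\section{On Young's Inequality for Slope-Restricted Maps}\label{S1}

Fix real numbers $m<L$ and put $\kappa:=L-m$. For $f:\R^d\to\R$ let $f_m:=f-mq$ and $f^L:=Lq-f$, so that
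\begin{equation}\label{sum}
f_m+f^L=\kappa q.
\end{equation}

\begin{definition}
The class $\Sml$ consists of all $f:\R^d\to\R$ such that $f_m$ and $f^L$ are convex and $\nabla f(0)=0$.
\end{definition}

As observed in \citet{Sch23}, the gradient exists automatically. By \eqref{sum}, any subgradients of $f_m$ and $f^L$ at $x$ add up to $\kappa x$, so both are unique. A finite convex function is differentiable wherever its subgradient is unique \citep[Theorem~25.1]{Roc70}.

\begin{lemma}\label{Ly}
For every $f\in\Sml$ there are functions $U,V:\R^d\to[0,\infty)$ such that
\begin{equation}\label{young}
\nabla f_m(x)^\top\nabla f^L(y)\leq U(x)+V(y)\quad\text{for all }x,y\in\R^d,
\end{equation}
with equality if $x=y$.
\end{lemma}

\begin{proof}
We may assume $f(0)=0$. Write the tangent of $f_m$ at $x$ as $p\mapsto a_x^\top p-\gamma_x$ and the tangent of $f^L$ at $y$ as $p\mapsto b_y^\top p-\delta_y$, where $a_x=\nabla f_m(x)$ and $b_y=\nabla f^L(y)$. Convex functions lie above their tangents, so \eqref{sum} gives
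\[
\kappa q(p)-(a_x+b_y)^\top p+\gamma_x+\delta_y\geq0\quad\text{for all }p\in\R^d,
\]
with equality if $p=x=y$. The minimum over $p$ is therefore nonnegative, and it is zero if $x=y$. Multiplied by $\kappa$, this minimum equals
\[
\kappa\gamma_x+\kappa\delta_y-q(a_x+b_y)
=\underbrace{\kappa\gamma_x-q(a_x)}_{=:U(x)}+\underbrace{\kappa\delta_y-q(b_y)}_{=:V(y)}-\,a_x^\top b_y .
\]
This proves \eqref{young} and the equality case. Both tangents at the origin are identically zero, so $U(0)=V(0)=0$. Setting $y=0$ or $x=0$ in \eqref{young} now gives $U\geq0$ and $V\geq0$.
\end{proof}

\section{Static Quadratic Constraints}\label{S2}

The right-hand side of \eqref{young} separates the two points. A matrix of weights therefore acts on it only through its row and column sums.

\begin{corollary}\label{Cs}
If $f\in\Sml$ and $M\in\R^{N\times N}$ is d.h.d., then
\[
\sum_{i,j=1}^N M_{ij}\nabla f_m(p_i)^\top\nabla f^L(p_j)\geq0\quad\text{for all }p_1,\ldots,p_N\in\R^d.
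\]
\end{corollary}

\begin{proof}
Apply \eqref{young} to each pair $(p_i,p_j)$. It is an equality for $i=j$, and $M_{ij}\leq0$ for $i\neq j$. Hence the sum is at least
\[
\sum_{i,j}M_{ij}\big(U(p_i)+V(p_j)\big)=\sum_iU(p_i)\sum_jM_{ij}+\sum_jV(p_j)\sum_iM_{ij}\geq0.\qedhere
\]
\end{proof}

\section{IQCs with Terminal Cost}\label{S3}

Fix integers $\nu_1,\nu_2\geq0$, real coefficients $\lambda_{-\nu_2},\ldots,\lambda_{\nu_1}$ and a matrix $E\in\R^{\nu_2\times\nu_1}$, which may be empty. We set $\lambda_k:=0$ for all other integers $k$ and extend signals by zero to negative times. For inputs $z,w$ with values in $\R^d$, the filter of \citet{Sch23} forms
\[
u_{1,t}:=Lz_t-w_t,\quad u_{2,t}:=w_t-mz_t,\quad
y_{1,t}:=\sum_{k=0}^{\nu_1}\lambda_ku_{1,t-k},\quad
y_{2,t}:=\sum_{k=1}^{\nu_2}\lambda_{-k}u_{2,t-k}.
\]
Its output and its state are\footnote{These are the transfer functions and the state used in the original proof. In the output matrix printed in \citet{Sch23}, the block $\lambda^2$ must be read in the order $(\lambda_{-\nu_2},\ldots,\lambda_{-1})$ to realize them.}
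\begin{equation}\label{fil}
\begin{aligned}
v_t&:=\col(y_{1,t},u_{1,t},y_{2,t},u_{2,t}),\\
\xi_t&:=\col(u_{1,t-\nu_1},\ldots,u_{1,t-1},u_{2,t-\nu_2},\ldots,u_{2,t-1}).
\end{aligned}
\end{equation}
The running and terminal costs are given by
\begin{equation}\label{PZ}
P:=\begin{pmatrix}0&0&0&1\\0&0&1&0\\0&1&0&0\\1&0&0&0\end{pmatrix}\otimes I_d,\qquad
Z:=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}\otimes I_d.
\end{equation}
Finally, let $h:=\nu_1+1+\nu_2$ and $F:=\mathrm{diag}(1,\rho^{-1},\ldots,\rho^{-(h-1)})$.

\begin{theorem}[Scherer]\label{Tiqc}
Let $f\in\Sml$ and $\rho>0$. Suppose that
\begin{equation}\label{hyp}
F\left[(\lambda_{k-l})_{k,l=1}^h-\begin{pmatrix}0&0\\0&E\end{pmatrix}\right]F\quad\text{is d.h.d.}
\end{equation}
Then, for every sequence $z$ in $\R^d$ and $w=\Delta_\rho^f(z)$, the signals \eqref{fil} satisfy the IQC \eqref{iqc} with the matrices \eqref{PZ}.
\end{theorem}

\begin{proof}
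For $i,j\in\N$, let $\hat E_{ij}:=E_{\nu_2+1-i,\,\nu_1+1-j}$ if $i\leq\nu_2$ and $j\leq\nu_1$, and let $\hat E_{ij}:=0$ otherwise. Define
\[
K_{ij}:=\rho^{i+j}(\lambda_{j-i}-\hat E_{ij}).
\]
Fix $T\in\N$. Counting time backwards from $T$, we read off from \eqref{fil} and \eqref{PZ} that
\begin{align*}
\frac12\sum_{t=0}^{T-1}v_t^\top Pv_t
&=\sum_{t=0}^{T-1}\big(u_{2,t}^\top y_{1,t}+y_{2,t}^\top u_{1,t}\big)
=\sum_{i,j=1}^T\lambda_{j-i}\,u_{2,T-i}^\top u_{1,T-j},\\
\frac12\,\xi_T^\top Z\xi_T&=\sum_{i,j=1}^T\hat E_{ij}\,u_{2,T-i}^\top u_{1,T-j}.
\end{align*}
With $p_i:=\rho^{T-i}z_{T-i}$, \eqref{del} gives $u_{2,T-i}=\rho^{i-T}\nabla f_m(p_i)$ and $u_{1,T-j}=\rho^{j-T}\nabla f^L(p_j)$. Thus
\begin{equation}\label{id}
\sum_{t=0}^{T-1}v_t^\top Pv_t-\xi_T^\top Z\xi_T
=2\rho^{-2T}\sum_{i,j=1}^TK_{ij}\nabla f_m(p_i)^\top\nabla f^L(p_j).
\end{equation}
By Corollary~\ref{Cs}, this is nonnegative for every $T$ once the infinite matrix $K$ is d.h.d.

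The leading $h\times h$ block of $K$ is $\rho^{2h}$ times the matrix in \eqref{hyp} with rows and columns in reverse order, so it is d.h.d. This block contains all nonzero entries of the first $\nu_2+1$ rows and of the first $\nu_1+1$ columns of $K$. Moreover, a row $i>\nu_2$ or a column $j>\nu_1$ is unaffected by $E$. Apart from zeros, its entries are, respectively,
\begin{equation}\label{band}
K_{i,i+k}=\rho^{2i}\lambda_k\rho^{k}\quad\text{or}\quad K_{j-k,j}=\rho^{2j}\lambda_k\rho^{-k},\qquad k=-\nu_2,\ldots,\nu_1.
\end{equation}
Every later row is therefore a positive multiple of row $\nu_2+1$, and every later column a positive multiple of column $\nu_1+1$, shifted along the diagonal. Hence $K$ is d.h.d.
\end{proof}

Besides \eqref{hyp}, the original statement assumes
\[
\sum_k\lambda_k\rho^k\geq0\quad\text{and}\quad\sum_k\lambda_k\rho^{-k}\geq0.
\]
We did not need this assumption. By \eqref{band}, the two expressions are positive multiples of the sums of row $\nu_2+1$ and column $\nu_1+1$ of $K$, so it already follows from \eqref{hyp}.

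The identity \eqref{id} also yields a converse. It is the counterpart of the necessity of double hyperdominance for static constraints \citep{WB68}.

\begin{proposition}\label{Pc}
Let $\rho>0$. If the conclusion of Theorem~\ref{Tiqc} holds for every $f\in\Sml$, even just for $T=h$, then \eqref{hyp} holds.
\end{proposition}

\begin{proof}
Let $\varphi:\R\to\R$ be nondecreasing and $1$-Lipschitz with $\varphi(0)=0$. Then
\[
f(x):=mq(x)+\int_0^{e_1^\top x}\varphi(\kappa\tau)\,d\tau
\]
belongs to $\Sml$. Given $s\in\R^h$, choose $z$ so that $p_i=\kappa^{-1}s_ie_1$ in \eqref{id} with $T=h$. We obtain
\[
\sum_{i,j=1}^hK_{ij}\,\varphi(s_i)\big(s_j-\varphi(s_j)\big)\geq0.
\]
Take for $\varphi$ the projection onto $[0,1]$. Then $s=e_k-e_l$ with $k\neq l$ gives $K_{kl}\leq0$, and $s=\mathbf 1+e_l$ gives $\sum_{i=1}^hK_{il}\geq0$. Replacing $\varphi$ by $\tau\mapsto\tau-\varphi(\tau)$ exchanges rows and columns. So the leading $h\times h$ block of $K$ is d.h.d., which is \eqref{hyp}.
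\end{proof}

This converse concerns terminal costs of the form \eqref{PZ}. It does not address whether that form is lossless compared with frequency-domain tests.

\section{Consequences for Stability and Performance}\label{S4}

For completeness we derive \citet[Theorem~8]{Sch23}, by the same standard dissipation argument as there. Given a trajectory of \eqref{sys}--\eqref{nl}, put $(\bar x_t,\bar w_t,\bar z_t):=\rho^{-t}(x_t,w_t,z_t)$. Then
\[
\bar x_{t+1}=\rho^{-1}(A\bar x_t+B\bar w_t),\qquad \bar z_t=C\bar x_t,\qquad \bar w=\Delta_\rho^f(\bar z).
\]
Drive the filter \eqref{fil} with $(\bar z,\bar w)$ and let $\eta:=\col(\xi,\bar x)$. The first two equations and the filter form a linear system with input $\bar w$, which we write as
\[
\eta_{t+1}=\mathcal A\eta_t+\mathcal B\bar w_t,\qquad
v_t=\mathcal C\eta_t+\mathcal D\bar w_t,\qquad
\bar z_t=\mathcal C_p\eta_t.
\]

\begin{theorem}[Scherer]
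Let $\rho>0$ and $\alpha,\beta\geq0$, and assume \eqref{hyp}. Let $\mathcal X$ be a symmetric matrix, with lower right $n\times n$ block $X$, such that
\begin{gather*}
\begin{pmatrix}\mathcal A&\mathcal B\end{pmatrix}^{\!\top}\mathcal X\begin{pmatrix}\mathcal A&\mathcal B\end{pmatrix}
+\begin{pmatrix}\mathcal C&\mathcal D\end{pmatrix}^{\!\top}P\begin{pmatrix}\mathcal C&\mathcal D\end{pmatrix}
+\begin{pmatrix}\alpha\mathcal C_p^\top\mathcal C_p-\mathcal X&0\\0&0\end{pmatrix}\prec0,\\
\beta\mathcal C_p^\top\mathcal C_p\prec\mathcal X+\begin{pmatrix}Z&0\\0&0\end{pmatrix}.
\end{gather*}
Then there is $\varepsilon>0$ such that, for all $f\in\Sml$, $x_0\in\R^n$ and $T\in\N$, the trajectory of \eqref{sys}--\eqref{nl} satisfies
\[
\sum_{t=0}^{T-1}\big(\varepsilon\|\rho^{-t}x_t\|^2+\alpha\|\rho^{-t}z_t\|^2\big)+\beta\|\rho^{-T}z_T\|^2\leq x_0^\top Xx_0.
\]
In particular, $\|x_t\|\leq\sqrt{\|X\|/\varepsilon}\,\rho^t\|x_0\|$ for all $t\geq0$.
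\end{theorem}

\begin{proof}
The first matrix inequality is strict. Hence some $\varepsilon>0$, independent of $f$ and $x_0$, satisfies
\[
\eta_{t+1}^\top\mathcal X\eta_{t+1}-\eta_t^\top\mathcal X\eta_t+v_t^\top Pv_t+\varepsilon\|\bar x_t\|^2+\alpha\|\bar z_t\|^2\leq0
\]
for all $t\geq 0$. Sum over $t=0,\ldots,T-1$ and use $\eta_0=\col(0,x_0)$. The claim follows because Theorem~\ref{Tiqc} and the second matrix inequality give
\[
\eta_T^\top\mathcal X\eta_T+\sum_{t=0}^{T-1}v_t^\top Pv_t\geq\eta_T^\top\mathcal X\eta_T+\xi_T^\top Z\xi_T\geq\beta\|\bar z_T\|^2.\qedhere
\]
\end{proof}

\section{An Illustrative Example}\label{S5}

For $\nu_1=\nu_2=1$, the parameter $E$ is a scalar, $h=3$ and
\[
K=\begin{pmatrix}
\rho^2(\lambda_0-E)&\rho^3\lambda_1&0&0&\cdots\\
\rho^3\lambda_{-1}&\rho^4\lambda_0&\rho^5\lambda_1&0&\cdots\\
0&\rho^5\lambda_{-1}&\rho^6\lambda_0&\rho^7\lambda_1&\\
\vdots&&\ddots&\ddots&\ddots
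\end{pmatrix}.
\]
The terminal cost stays in the upper left corner for every horizon, and the second row and column determine all later ones. By Theorem~\ref{Tiqc} and Proposition~\ref{Pc}, the IQC holds for all $f\in\Sml$ exactly when $\lambda_1\leq0$, $\lambda_{-1}\leq0$ and
\[
\lambda_0+\rho\lambda_1+\rho^{-1}\lambda_{-1}\geq0,\qquad
\lambda_0+\rho^{-1}\lambda_1+\rho\lambda_{-1}\geq0,\qquad
E\leq\lambda_0+\rho\min\{\lambda_1,\lambda_{-1}\}.
\]

\section{Conclusions}

For the class $\Sml$ and FIR multipliers, the exponentially weighted IQC with terminal cost follows from one Young inequality, summed against one matrix that does not depend on the horizon. The argument needs no decomposition into permutations and no distinction between short and long horizons. It also shows that \eqref{hyp} alone characterizes the valid constraints of the form \eqref{fil}--\eqref{PZ}.

\renewcommand\refname{REFERENCES}
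\begin{thebibliography}{99}

\bibitem[Boczar et~al.(2015)]{BLR15}
Boczar, R., Lessard, L., and Recht, B. (2015). Exponential convergence bounds using integral quadratic constraints. arXiv:1503.07222.

\bibitem[Fetzer and Scherer(2017)]{FS17}
Fetzer, M. and Scherer, C.W. (2017). Absolute stability analysis of discrete time feedback interconnections. \emph{IFAC-PapersOnLine}, 50(1), 8447--8453.

\bibitem[Freeman(2018)]{Fre18}
Freeman, R.A. (2018). Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates. In \emph{Proc.\ American Control Conference}.

\bibitem[Lessard et~al.(2016)]{LRP16}
Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J.\ Optim.}, 26(1), 57--95.

\bibitem[Mancera and Safonov(2005)]{MS05}
Mancera, R. and Safonov, M.G. (2005). All stability multipliers for repeated MIMO nonlinearities. \emph{Systems Control Lett.}, 54(4), 389--397.

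\bibitem[Michalowsky et~al.(2021)]{MSE21}
Michalowsky, S., Scherer, C., and Ebenbauer, C. (2021). Robust and structure exploiting optimisation algorithms: an integral quadratic constraint approach. \emph{Int.\ J.\ Control}, 94(11), 2956--2979.

\bibitem[Miller et~al.(2026)]{MSJI26}
Miller, J., Scherer, C., Jakob, F., and Iannelli, A. (2026). Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795.

\bibitem[Moreau(1965)]{Mor65}
Moreau, J.J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull.\ Soc.\ Math.\ France}, 93, 273--299.

\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Scherer(2022)]{Sch22}
Scherer, C.W. (2022). Dissipativity, convexity and tight O'Shea-Zames-Falb multipliers for safety guarantees. \emph{IFAC-PapersOnLine}, 55(30), 150--155.

\bibitem[Scherer(2023)]{Sch23}
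Scherer, C.W. (2023). Robust exponential stability and invariance guarantees with general dynamic O'Shea-Zames-Falb multipliers. arXiv:2306.00571.

\bibitem[Scherer and Veenman(2018)]{SV18}
Scherer, C.W. and Veenman, J. (2018). Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. \emph{Systems Control Lett.}, 121, 7--15.

\bibitem[Taylor et~al.(2017)]{THG17}
Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math.\ Program.}, 161, 307--345.

\bibitem[Vahedi Noori et~al.(2026)]{VHDS26}
Vahedi Noori, S., Hu, B., Dullerud, G., and Seiler, P. (2026). Integral quadratic constraints for repeated ReLU. arXiv:2603.17137.

\bibitem[Van Scoy and Lessard(2022)]{VL22}
Van Scoy, B. and Lessard, L. (2022). Absolute stability via lifting and interpolation. arXiv:2209.06412.

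\bibitem[Villani(2003)]{Vil03}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\bibitem[Willems and Brockett(1968)]{WB68}
Willems, J.C. and Brockett, R.W. (1968). Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans.\ Automat.\ Control}, 13(5), 539--549.

\bibitem[Zames and Falb(1968)]{ZF68}
Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J.\ Control}, 6(1), 89--108.

\end{thebibliography}

\end{document}
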